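# Best Subset Selection: One Ranking Lemma for the Convergence of Optimal Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the linear convergence theorem of Zhu, Zhang and Xia for CoSaOP, a greedy algorithm that selects and eliminates features by their exact effect on the least-squares objective. The original proof passes through five lemmas and imports estimates from the analysis of CoSaMP. We treat selection and elimination as rankings by one score, bound the signal that such a ranking can lose in terms of the residual, and apply that bound twice. Under the same restricted isometry condition, the contraction factor improves from $0.869$ to $0.275$ and the noise factor from $14.482$ to $5$. Two hypotheses are removed: column normalization, and an assumption on the iterates. The optimality of the two criteria is proved along the way. Only elementary linear algebra is used.

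## 1. Introduction

Best subset selection asks for a few columns of a design matrix that explain a response. Consider the linear model
$$
y=X\beta^*+\epsilon,\qquad X\in\mathbb R^{n\times p},
$$
where $S^*=\operatorname{supp}(\beta^*)$ has at most $K\le p$ elements and $\epsilon$ is arbitrary.

For an index set $A$, let $X_A$ be the corresponding submatrix and $H_A$ the orthogonal projector onto its range. When $X_A$ has full column rank, let $\beta^A\in\mathbb R^p$ be the least-squares fit supported in $A$, with $\beta^\emptyset=0$, and put
$$
r^A=y-X\beta^A,\qquad f(A)=\|r^A\|^2 .
$$
Norms are Euclidean or spectral, and $u_A$ is the restriction of a vector $u$ to $A$. Zhu et al. (2025) build their Optimal Pursuit algorithms on two criteria.

**Objective-based Selection.** A feature $j\notin A$ is preferred for entry when
$$
\zeta_j=\frac{(X_j^Tr^A)^2}{X_j^T(I-H_A)X_j}\tag{1}
$$
is large. This is the rule of forward regression (Miller, 2002), also called orthogonal least squares (Chen et al., 1989) and optimized orthogonal matching pursuit (Rebollo-Neira & Lowe, 2002).

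**Objective-based Elimination.** Let $C=(X_A^TX_A)^{-1}$, and let $e_j\in\mathbb R^A$ be a coordinate vector. A feature $j\in A$ is preferred for removal when
$$
\xi_j=y^TX_A(I-e_je_j^T)\Big(C-\frac{Ce_je_j^TC}{C_{jj}}\Big)(I-e_je_j^T)X_A^Ty\tag{2}
$$
is large. This is a form of backward regression (Reeves, 1999; Andrle et al., 2004). Ament & Gomes (2021) combine forward and backward regression, one feature at a time, in a two-stage algorithm.

Zhu et al. first show that each criterion makes the best single move. They then substitute both into CoSaMP (Needell & Tropp, 2009), obtaining the algorithm CoSaOP. Their main recovery result, Theorem 4.9, states that its iterates satisfy
$$
\|\beta^k-\beta^*\|\le 0.869\,\|\beta^{k-1}-\beta^*\|+14.482\,\|\epsilon\|.\tag{3}
$$
One-step optimality does not by itself give (3), because CoSaOP moves many features at once.

In this paper, we prove a stronger form of (3) from one estimate on rankings. We also include the classical proof of one-step optimality, so that the whole route from (1) and (2) to (3) is self-contained.

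## 2. Revisiting the Existing Proofs

The only earlier proof of (3) that we know is that of Zhu et al. (2025, Appendices F–K). Besides sparsity, it assumes the following.

- **(a)** The restricted isometry constant satisfies $\delta_{4K}\le0.1$.
- **(b)** The columns of $X$ have unit norm.
- **(c)** Elimination by (2) and elimination by coefficient magnitude make the same decision on every true feature. This is Assumption 4 in their Appendix I.

The proof follows the coefficient error through five stages: identification, support merger, estimation, elimination and refitting. Each has its own lemma, and the estimation lemma is quoted from Needell & Tropp (2009).

For the classical criteria, the analyses of CoSaMP and Subspace Pursuit (Dai & Milenkovic, 2009) were sharpened by Foucart (2012) and Song et al. (2013). The argument closest to ours is that of Song et al. for Subspace Pursuit. It uses an identification bound, a separate pruning bound, and a least-squares error bound applied after each of the two fits. It does not treat (1) or (2).

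Two choices shorten the proof.

**Step 1 (One score).** Up to weights close to one, the scores for entry and removal are the magnitudes of the entries of a single vector. Identification and pruning therefore become the same lemma.

**Step 2 (Residual as the measure of progress).** We state that lemma in terms of the residual. The intermediate fit is then handled by the fact that adding columns cannot increase the residual. The final fit is handled by comparison with a truncation of $\beta^*$. No least-squares error lemma is needed.

Several ingredients are borrowed. The vector $\beta^A+X^Tr^A$ and the comparison of missed indices with false ones come from the analysis of Hard Thresholding Pursuit (Foucart, 2011). Splitting the missed indices between the two stages is standard for Subspace Pursuit. Jain et al. (2011; 2014) measure the progress of two-stage methods by the objective, and Foucart (2013) treats forward regression through a weak form of correlation-based selection. Our contribution is the reduction of the whole CoSaOP iteration to Lemma 4.1.

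## 3. Selection and Elimination by a Common Score

### 3.1. The Score

**Definition 3.1 (Score).** Suppose $X_{A\cup\{j\}}$ has full column rank. The score of $j$ at $A$ is
$$
\sigma_j^A=\sqrt{f(A\setminus\{j\})-f(A\cup\{j\})}.
$$

The definition applies whether or not $j\in A$. Its rank condition is exactly what (1) or (2) needs in order to be defined, and we assume it in the next two statements.

**Lemma 3.2 (Score Identity).** *Let $z=\beta^A+X^Tr^A$ and $d_j=\|(I-H_{A\setminus\{j\}})X_j\|$. Then*
$$
\sigma_j^A=\begin{cases}d_j\,|z_j|,& j\in A,\\[2pt] |z_j|/d_j,& j\notin A.\end{cases}
$$

The proof, given in Appendix A, is the partial regression argument going back to Frisch & Waugh (1933).

**Theorem 3.3 (Optimality of the Criteria).** *For $j\notin A$ and $j\in A$, respectively,*
$$
\zeta_j=f(A)-f(A\cup\{j\}),\qquad \xi_j=\|y\|^2-f(A\setminus\{j\}).
$$
*Hence the maximizers of (1) are exactly the best single additions, and the maximizers of (2) are exactly the best single deletions.*

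This gives Theorems 3.3, 3.11, 4.1 and 4.2 of Zhu et al. (2025). The proof is in Appendix B.

### 3.2. The Algorithm

By Theorem 3.3, $\zeta_j$ increases with $\sigma_j^A$ and $\xi_j$ decreases with it. Thus CoSaOP (Zhu et al., 2025, Algorithm 2) starts from $S_0=\emptyset$, $\beta^0=0$ and repeats the following steps.

1. **Select.** Let $\Omega$ consist of the $2K$ indices outside $S_{k-1}$ with the highest scores at $S_{k-1}$, or all of them if fewer remain. Put $U=S_{k-1}\cup\Omega$.
2. **Eliminate.** Let $S_k$ consist of the $K$ indices in $U$ with the highest scores at $U$.
3. **Refit.** Put $\beta^k=\beta^{S_k}$.

Ties may be broken arbitrarily. The stopping rule plays no part below.

## 4. Theory of CoSaOP

Our only assumption on $X$ is the restricted isometry property: for some $0\le\delta<1$,
$$
(1-\delta)\|u\|^2\le\|Xu\|^2\le(1+\delta)\|u\|^2\qquad\text{whenever }\|u\|_0\le4K .
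$$
The least such $\delta$ is $\delta_{4K}$. Put $\lambda=(1-\delta)^{-1/2}$. Since $1+\delta\le\lambda^2$,
$$
\lambda^{-1}\|u\|\le\|Xu\|\le\lambda\|u\|\qquad\text{whenever }\|u\|_0\le4K.\tag{4}
$$
In particular, all fits and scores in the algorithm are defined.

The following lemma says that true features can be outscored by false ones only if their coefficients are small.

**Lemma 4.1 (Ranking).** *Let $D\subseteq S^*$, $F\cap S^*=\emptyset$ and $|A\cup S^*\cup F|\le4K$. If $\|\sigma^A_D\|\le\|\sigma^A_F\|$, then*
$$
\|\beta_D^*\|\le\sqrt2\,\lambda^3\big(\delta\|r^A\|+\|\epsilon\|\big).
$$

Applying it at $A=S_{k-1}$ and at $A=U$ gives the main theorem.

**Theorem 4.2 (CoSaOP).** *Let $\mu=2/(1-\delta)^2$. Every iteration of CoSaOP satisfies*
$$
\|r^{S_k}\|\le\mu\delta\,\|r^{S_{k-1}}\|+(\mu+1)\|\epsilon\|.\tag{5}
$$
*If $\delta_{4K}\le0.1$, then*
$$
\|\beta^k-\beta^*\|\le0.275\,\|\beta^{k-1}-\beta^*\|+5\,\|\epsilon\|.\tag{6}
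$$

The proofs of Lemma 4.1 and Theorem 4.2 are in Appendices C and D.

**Remark 4.3 (Strength).** Inequality (6) implies (3) at every iteration and every noise level, without hypotheses (b) and (c). Moreover, the factor $\mu\delta$ in (5) is below one whenever $\delta<2-\sqrt3\approx0.268$. We have not optimized this threshold. Larger ones are known for the classical criteria (Song et al., 2013).

## 5. Discussion

Lemma 4.1 allows the ranked indices to lie on both sides of $A$, so it also applies to exchange-based algorithms. Let $|S|=K$, and let $S^\sharp$ consist of the $K$ highest-scoring indices at $S$ among all features. Taking $D=S^*\setminus S^\sharp$ and $F=S^\sharp\setminus S^*$ gives, as in Appendix D,
$$
\|r^{S^\sharp}\|\le\lambda\|\beta_D^*\|+\|\epsilon\|\le\sqrt2\,\lambda^4\big(\delta\|r^S\|+\|\epsilon\|\big)+\|\epsilon\|.
$$
With ties broken in a fixed order, $S^\sharp$ is obtained by exchanging the $m$ lowest-scoring members of $S$ for the $m$ highest-scoring nonmembers, for some $0\le m\le K$. With $k_{\max}=K$ and threshold $\tau=0$, the splicing step of OP-BESS (Zhu et al., 2025, Algorithm 4) keeps the best of these exchanges. Its residual therefore obeys the same bound.

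## 6. Conclusion

The two stages of CoSaOP rank features by the same score, and the signal lost in either ranking is controlled by the residual. This one estimate proves the convergence theorem of Zhu et al. (2025) with smaller constants, under sparsity and restricted isometry alone.

## A. Proof of Lemma 3.2

Put $A^-=A\setminus\{j\}$, $A^+=A\cup\{j\}$, $v=(I-H_{A^-})X_j$ and $t=\beta_j^{A^+}$. Applying $I-H_{A^-}$ to $y=X\beta^{A^+}+r^{A^+}$ gives
$$
r^{A^-}=tv+r^{A^+}.
$$
The vector $r^{A^+}$ is orthogonal to $v$ and $X_j$, and $X_j^Tv=\|v\|^2=d_j^2$. Hence
$$
\sigma_j^A=d_j|t|,\qquad X_j^Tr^{A^-}=d_j^2\,t.
$$
If $j\in A$, then $A=A^+$ and $z_j=t$. If $j\notin A$, then $A=A^-$ and $z_j=d_j^2t$. ∎

## B. Proof of Theorem 3.3

For $j\notin A$, we have $\zeta_j=z_j^2/d_j^2=(\sigma_j^A)^2$ by Lemma 3.2.

For $j\in A$, the middle matrix in (2) is symmetric and annihilates $e_j$, so both factors $I-e_je_j^T$ can be dropped. This leaves
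$$
\xi_j=y^TH_Ay-z_j^2/C_{jj}.
$$
The vector $v$ of Appendix A lies in the range of $X_A$ and satisfies $X_A^Tv=d_j^2e_j$. Thus $d_j^2=v^TH_Av=d_j^4C_{jj}$, that is, $1/C_{jj}=d_j^2$. By Lemma 3.2,
$$
\xi_j=\|y\|^2-f(A)-(\sigma_j^A)^2=\|y\|^2-f(A\setminus\{j\}).\qquad∎
$$

## C. Proof of Lemma 4.1

Put $W=A\cup S^*\cup F$ and $h=(z-\beta^*)_W$, with $z$ as in Lemma 3.2.

For $j\in W$, we have $d_j\le\|X_j\|$, and $d_j=\|Xu\|$ for some $u$ supported in $W$ with $u_j=1$. So $\lambda^{-1}\le d_j\le\lambda$ by (4), and Lemma 3.2 gives
$$
\|z_D\|\le\lambda\|\sigma_D^A\|\le\lambda\|\sigma_F^A\|\le\lambda^2\|z_F\|.
$$
Since $z_F=h_F$ and $D\cap F=\emptyset$,
$$
\|\beta_D^*\|\le\|h_D\|+\|z_D\|\le\lambda^2\big(\|h_D\|+\|h_F\|\big)\le\sqrt2\,\lambda^2\|h\|.
$$

It remains to bound $h$. Let $X_W^\dagger=(X_W^TX_W)^{-1}X_W^T$. From $r^A-\epsilon=X_W(\beta^*-\beta^A)_W$ we get
$$
h=X_W^Tr^A-(\beta^*-\beta^A)_W=(X_W^T-X_W^\dagger)\,r^A+X_W^\dagger\epsilon .
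$$
By (4), the singular values $s$ of $X_W$ lie in $[\lambda^{-1},\lambda]$. By the singular value decomposition, those of $X_W^\dagger$ are $s^{-1}\le\lambda$, and those of $X_W^T-X_W^\dagger$ are $|s-s^{-1}|\le\lambda-\lambda^{-1}=\lambda\delta$. Therefore $\|h\|\le\lambda(\delta\|r^A\|+\|\epsilon\|)$. ∎

## D. Proof of Theorem 4.2

The missed set $M=S^*\setminus S_k$ is the disjoint union of the two sets $D$ below.

| Stage | $A$ | $D$ (true, rejected) | $F$ (false, accepted) |
|---|---|---|---|
| Select | $S_{k-1}$ | $S^*\setminus U$ | $\Omega\setminus S^*$ |
| Eliminate | $U$ | $(S^*\cap U)\setminus S_k$ | $S_k\setminus S^*$ |

A stage that rejects anything accepts at least $K$ indices, of which at most $K-|D|$ are true. Hence $|F|\ge|D|$ in each row. Accepted indices score at least as high as rejected ones, so $\|\sigma_D^A\|\le\|\sigma_F^A\|$. All the sets lie in $U\cup S^*$, which has at most $4K$ elements.

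Lemma 4.1 therefore applies to both rows. Since $\|r^U\|\le\|r^{S_{k-1}}\|$, adding the squares of the two bounds gives
$$
\|\beta_M^*\|\le2\lambda^3\big(\delta\|r^{S_{k-1}}\|+\|\epsilon\|\big).
$$
The least-squares fit on $S_k$ does at least as well as $\beta^*_{S_k}$, so
$$
\|r^{S_k}\|\le\|X_M\beta_M^*+\epsilon\|\le\lambda\|\beta_M^*\|+\|\epsilon\|.
$$
As $2\lambda^4=\mu$, this proves (5).

Finally, apply (4) to $r^A-\epsilon=X(\beta^*-\beta^A)$ for $A=S_k$ and $A=S_{k-1}$. Together with (5), this yields
$$
\|\beta^k-\beta^*\|\le\lambda\big(\|r^{S_k}\|+\|\epsilon\|\big)\le\lambda^2\mu\delta\,\|\beta^{k-1}-\beta^*\|+\lambda(\mu\delta+\mu+2)\|\epsilon\|.
$$
If $\delta_{4K}\le0.1$, take $\delta=0.1$, so that $\lambda^2=10/9$ and $\mu=200/81$. The two coefficients are then $200/729<0.275$ and $382\sqrt{10}/243<5$, which proves (6). ∎
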